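\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb,amsfonts,cite}

\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\pd}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\gain}{\mathsf{g}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Velocity integration and collective pinning in a phase model of large multilayer neural fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the effective equations for the bump positions in a neural field with $N$ layers, and ask whether a heterogeneous network can integrate velocity accurately while its diffusion falls like $1/N$. The layers receive independent noise, carry arbitrary smooth heterogeneities with a common period, and are coupled reciprocally and monotonically. The answer depends on the interlaminar graph. If the graph is doubling and has at most quadratic volume growth, a large noise level independent of $N$ suffices. Starting from equilibrium, the mean bump position then integrates every velocity signal to within a prescribed fraction of the distance traveled, up to a fluctuation that obeys the Gaussian tail bound of a homogeneous network. On transient graphs, with linear coupling and identical sinusoidal heterogeneities, the gain at vanishing speed instead tends to zero as $N\to\infty$, at every noise level. For this last model on vertex-transitive graphs of bounded degree the classification is complete: noise can restore integration uniformly in $N$ if and only if every infinite local limit of the graphs is recurrent. On the square lattice the equations describe a driven sine-Gordon interface. There we obtain, at high temperature and uniformly in the volume, the two-sided linear bounds on the velocity predicted by the theory of the roughening transition.
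\end{abstract}

\section{Introduction}
\label{sec:intro}

A remembered location can be held for several seconds by a localized bump of persistent neural activity~\cite{compte00,wimmer14}. In the circuits that track heading and position, velocity signals also move the bump, so its displacement represents their time integral~\cite{zhang96,mcnaughton06}. Two imperfections limit this computation. Noise makes the bump diffuse~\cite{kilpatrick13}, and spatial heterogeneity creates wells in which it is trapped. The wells slow diffusion~\cite{kilpatrick13c}, but they also prevent the bump from following a weak velocity input.

Spatial memory is distributed over many interacting populations~\cite{curtis06}, and reciprocal coupling lets these populations average out their independent noise~\cite{kilpatrick13b}. Poll and Kilpatrick~\cite{poll17} combined multiple layers, heterogeneity, and velocity input in one neural field. They identified a tradeoff between stable storage and accurate integration, and showed that noise can bring the mean speed of the bump back toward the input by driving hops between wells. These two remedies compete, however, because coupling removes the noise that frees the bump. If $N$ identical layers share a single position, diffusion is divided by $N$, and the response to slow inputs is exponentially small in $N$. This leaves open whether any architecture with fixed coupling strengths keeps both benefits as it grows.

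We answer this question for the effective equations in which each layer has its own bump position and the coupling is reciprocal and monotone. Suppose the interlaminar graph is at most two-dimensional, meaning that it is doubling and has at most quadratic volume growth. Above a noise threshold independent of $N$, we prove that a network started from equilibrium integrates arbitrary inputs accurately, with the fluctuation bound of a homogeneous network (Theorem~\ref{thm:main} and Corollary~\ref{cor:acc}). No relation between the heterogeneities of different layers is needed beyond a common period. For linear coupling and identical sinusoidal heterogeneities, we prove that on transient graphs no fixed noise level keeps the gain at vanishing speed bounded away from zero (Theorem~\ref{thm:pin}). In that model the two cases exhaust the vertex-transitive architectures of bounded degree (Theorem~\ref{thm:class}).

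On a square lattice with linear coupling and sinusoidal heterogeneity, the same equations describe the growth of a crystal surface. Chui and Weeks~\cite{chui78} predicted that the growth rate is linear in the driving force above the roughening temperature; see also~\cite{nozieres87,ettouhami03}. These are nonrigorous renormalization group calculations. Spohn~\cite{spohn93} derived Green--Kubo formulas for interface mobility, and Schonmann~\cite{schonmann03} proved an Einstein relation for a class of solid-on-solid models. In equilibrium, the rough phase in two dimensions was established by Fr\"ohlich and Spencer~\cite{frohlich81}, with a scaling limit in~\cite{bpr24}, and its absence for the three-dimensional discrete Gaussian model by G\"opfert and Mack~\cite{gopfert82}. For the undriven dynamics, Bauerschmidt and Bodineau~\cite{bb20} found the spectral gap in the rough phase of a hierarchical model. The log-Sobolev inequalities of~\cite{bb21,radu26} concern the continuum sine-Gordon model on the other side of the transition. To our knowledge, a linear lower bound on the driven velocity that is uniform in the volume has not been proved before in the rough phase. Theorem~\ref{thm:main} gives one at sufficiently high temperature.

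We smooth the equilibrium measure by the heat flow, a form of the Polchinski flow or of stochastic localization~\cite{bbd24,eldan13}. The control of its covariance by row sums, through the FKG inequality, follows Bauerschmidt and Dagallier~\cite{bd24}. Transport along such flows was developed in~\cite{kim12,mikulincer24}, and exponential weights are used as in Davies~\cite{davies87}. The two main new steps are a contraction estimate for the part of the flow that breaks translation symmetry, and the use of a bounded equilibrium current to control the driven system. Section~\ref{sec:model} introduces the model and states the results. We treat two-dimensional architectures in Section~\ref{sec:planar}, transient ones in Section~\ref{sec:pin}, and networks of equivalent layers in Section~\ref{sec:class}.

\section{Multilayer neural field with reciprocal coupling}
\label{sec:model}

\subsection{Effective equations for the bump positions}

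Let the layers $j=1,\dots,N$ be the vertices of a connected graph. We write $k\sim j$ for adjacency, $d(j,k)$ for graph distance, and $\ball(j,r)$ for the closed ball of radius $r$. A weakly coupled version of the model of~\cite{poll17} is
\begin{align*}
\d u_j=\Big[&-u_j+w*\big((1+\ve^2h_j)f(u_j)\big)-\ve^2v(\ve^2t)\,w'*f(u_j)\\
&+\ve^2\sum_{k\sim j}w_{jk}*f(u_k)\Big]\d t+\ve\,\d Z_j .
\end{align*}
Here $u_j(x,t)$ is the activity on the ring $x\in[-\pi,\pi]$ and $f$ is the firing rate. The kernels $w$ and $w_{jk}=w_{kj}$ are even, the heterogeneities $h_j(x)$ have period $L$, and the noises $Z_j$ are independent, identically distributed, and spatially stationary. Suppose an isolated homogeneous layer has a stable even bump $U$. Substituting $u_j\approx U(x-\Delta_j)$ and projecting on the adjoint null vector $f'(U)U'$, as in~\cite{poll17,bressloff15}, gives on the slow timescale
\begin{align}
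\d\Delta_j=\Big[v(t)+q_j(\Delta_j)+\sum_{k\sim j}J_{jk}(\Delta_k-\Delta_j)\Big]\d t+\sqrt{2D}\,\d W_j. \label{model}
\end{align}
The $W_j$ are independent Brownian motions, the positions $\Delta_j$ are lifted to $\R$, and $q_j(\Delta)$ is a multiple of $\int h_j(y+\Delta)f(U(y))U'(y)\,\d y$. This reduction is formal. All of our theorems concern Eq.~(\ref{model}), with a deterministic piecewise continuous input $v$, under two assumptions.
\begin{itemize}
\item[(A1)] Each $q_j$ is smooth and $L$-periodic, with mean zero.
\item[(A2)] Each $J_{jk}=J_{kj}$ is smooth, odd, nondecreasing, and not identically zero. Its derivatives of every positive order are bounded.
\end{itemize}
The mean of $q_j$ vanishes automatically in the reduction. Monotonicity is a modeling assumption, since cosine kernels give $J_{jk}(x)=\bar w_{jk}\sin x$. We have in mind fine heterogeneity, so that neighboring bumps may be many wells apart and still be close on the ring. Assumption (A2) covers the linearized coupling $\bar w_{jk}x$ used in~\cite{kilpatrick13b} and~\cite[Section 5]{poll17}, as well as saturating couplings that agree with the sine near zero.

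Let $\one=(1,\dots,1)$. When $v\equiv0$, Eq.~(\ref{model}) is a gradient system with an equilibrium probability measure $\pi$ on the cylinder $\R^N/L\Z\one$; see Eq.~(\ref{scaled}). Unless stated otherwise, the initial condition has law $\pi$. We read out the displacement by averaging over layers, and we measure the coupling by its largest total slope:
\begin{align*}
X_t=\frac1N\sum_{j}\big(\Delta_j(t)-\Delta_j(0)\big),\qquad K=\max_j\sum_{k\sim j}\|J_{jk}'\|_\infty .
\end{align*}
In a homogeneous network ($q_j\equiv0$), $X_t$ is Gaussian with mean $\int_0^tv$ and variance $2Dt/N$.

\subsection{Dependence on the interlaminar graph}

We call the graph {\em at most two-dimensional with constant $m$} if it has the following properties.
\begin{itemize}
\item[(G1)] $|\ball(j,r)|\le mr^2$ for every $j$ and every $r\ge1$.
\item[(G2)] For every $r>0$, each ball of radius $2r$ is covered by $m$ balls of radius $r$.
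\end{itemize}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C_0$, and for each $m$ and $b_*>0$ there are $\kappa_0,C_1>0$, with the following property. Assume {\rm (A1)}, {\rm (A2)}, {\rm (G1)}, {\rm (G2)}, and
\begin{align*}
L^2\max_j\|q_j'\|_\infty\le bD,\qquad L^2K\le\kappa D,\qquad b\le b_*,\qquad 0<\kappa\le\kappa_0 .
\end{align*}
Write $v_\pm=\max(\pm v,0)$ and set
\begin{align*}
\Lambda=\exp\big(C_0(b+b^2)+C_1\kappa^{1/3}\big),\qquad I_t^\pm=\int_0^t\big(\Lambda^{\pm1}v_+-\Lambda^{\mp1}v_-\big)\d s .
\end{align*}
Then, starting from equilibrium, for every input $v$ and all $t,r>0$,
\begin{align}
\max\big\{\PP(X_t\ge I_t^++r),\ \PP(X_t\le I_t^--r)\big\}\le\exp\Big(-\frac{Nr^2}{4Dt}\Big). \label{tails}
\end{align}
If $v>0$ is constant, then from any initial condition, almost surely,
\begin{align}
\Lambda^{-1}v\le\liminf_{t\to\infty}\frac{X_t}{t}\le\limsup_{t\to\infty}\frac{X_t}{t}\le\Lambda v. \label{ohm}
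\end{align}
\end{theorem}

None of the constants depends on $N$ or $v$. Since $b_*$ is arbitrary, the theorem applies to deep wells if the coupling is weak enough. Taking both $b$ and $\kappa$ small makes $\Lambda$ close to one, which gives the following corollary.

\begin{corollary}
\label{cor:acc}
For each $m$ and $\eta>0$ there is a constant $C$ such that the following holds. Assume {\rm (A1)}, {\rm (A2)}, {\rm (G1)}, {\rm (G2)}, and $D\ge CL^2(K+\max_j\|q_j'\|_\infty)$. Then, starting from equilibrium, for every input $v$ and all $t,r>0$,
\begin{align}
\PP\Big(\Big|X_t-\int_0^tv\,\d s\Big|\ge\eta\int_0^t|v|\,\d s+r\Big)\le2\exp\Big(-\frac{Nr^2}{4Dt}\Big). \label{accurate}
\end{align}
\end{corollary}

For the converse we use {\em linear coupling and identical sinusoidal heterogeneity},
\begin{align}
J_{jk}(x)=\bar w_{jk}x,\qquad q_j(x)=-q_0\sin(2\pi x/L),\qquad \bar w_{jk}=\bar w_{kj}>0,\quad q_0>0, \label{sg}
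\end{align}
and we define the gain at vanishing speed by
\begin{align*}
\gain=\limsup_{v\downarrow0}\ \limsup_{t\to\infty}\frac{\E X_t}{vt}.
\end{align*}
Let $(\LL x)_j=\sum_{k\sim j}\bar w_{jk}(x_j-x_k)$ be the graph Laplacian. We call a sequence of networks, with sizes $N_n$ and Laplacians $\LL_n$, {\em transient} if
\begin{align}
\sup_{\tau>0}\ \limsup_{n\to\infty}R_n(\tau)<\infty,\qquad R_n(\tau)=\frac1{N_n}\tr\big(\LL_n+\tau^{-1}I\big)^{-1}. \label{transient}
\end{align}
To interpret this, start a random walk with jump rates $\bar w_{jk}$ at a uniformly chosen layer and stop it at an exponential time of mean $\tau$. Then $R_n(\tau)$ is the expected time it spends at its starting point.

\begin{theorem}
\label{thm:pin}
Assume Eq.~{\rm (\ref{sg})} and fix any $q_0,L,D>0$. Along every transient sequence of networks, $\gain\to0$.
\end{theorem}

A graph is vertex-transitive if any vertex can be mapped to any other by an automorphism. Such graphs converge locally to a limit graph if, for each $r$, their balls of radius $r$ are eventually isomorphic, as rooted graphs, to those of the limit.

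\begin{theorem}
\label{thm:class}
Let $\mathcal F$ be a family of finite connected vertex-transitive graphs of uniformly bounded degree. Assume Eq.~{\rm (\ref{sg})} with fixed $q_0$, $L$, and $\bar w_{jk}\equiv\bar w$. The following are equivalent.
\begin{itemize}
\item[\rm (a)] For some $D>0$, the gain $\gain$ has a positive lower bound on $\mathcal F$.
\item[\rm (b)] For every $\eta>0$ and all sufficiently large $D$, Eq.~{\rm (\ref{accurate})} holds for every graph in $\mathcal F$, every input, and all $t,r>0$.
\item[\rm (c)] The graphs in $\mathcal F$ satisfy {\rm (G1)} with a common constant.
\item[\rm (d)] Simple random walk is recurrent on every infinite local limit of graphs in $\mathcal F$.
\end{itemize}
\end{theorem}

{\em Rigidly coupled layers.} If $N$ layers with the heterogeneity in Eq.~(\ref{sg}) share one position, they obey the scalar equation of~\cite{poll17} with $D$ replaced by $D/N$. The Lifson--Jackson formula~\cite{lifson62} gives $\gain=I_0\big(Nq_0L/(2\pi D)\big)^{-2}$, where $I_0$ is a modified Bessel function. The noise would have to grow linearly with $N$ to maintain the gain.

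{\em Chains, rings, and sheets.} Paths, cycles, square grids, two-dimensional tori, and stacks of a bounded number of such sheets satisfy (G1) and (G2) uniformly in their size. We may first choose $D$ to make the systematic error in Eq.~(\ref{accurate}) small, and then choose $N$ to make the random error small.

{\em Higher-dimensional and all-to-all networks.} Cubic tori of dimension three or more form a transient sequence. So does any sequence with $N_n\to\infty$ whose nonzero Laplacian eigenvalues are bounded below, such as all-to-all coupling with $\bar w_{jk}=K/N$. In these networks the gain tends to zero however weak the sinusoidal heterogeneity and however strong the noise.

\section{Velocity integration in two-dimensional architectures}
\label{sec:planar}

We prove Theorem~\ref{thm:main} by constructing a flow that preserves $\pi$ and advances every bump at a speed bounded above and below. Monotonicity then lets us compare the velocity input with this flow. Most of the work is to show that the breaking of translation symmetry fades quickly as $\pi$ is smoothed.

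\subsection{Smoothing the equilibrium measure}
\label{sec:smooth}

For a parameter $\lambda>0$, put $\phi=\lambda\Delta/L$, multiply time by $D\lambda^2/L^2$, and multiply $v$ by $L/(D\lambda)$. Then Eq.~(\ref{model}) becomes
\begin{align}
\d\phi=\big(v\one-\nabla H\big)\d t+\sqrt2\,\d W,\qquad H=\sum_jQ_j(\phi_j)+\sum_{\{j,k\}:\,j\sim k}V_{jk}(\phi_j-\phi_k), \label{scaled}
\end{align}
and $\pi\propto\e^{-H}\d\phi$ on $\mathcal C=\R^N/\lambda\Z\one$. Each $Q_j$ has period $\lambda$. Each $V_{jk}$ is even and convex and grows at least linearly, so $\pi$ has exponential tails. Eqs.~(\ref{tails}) and (\ref{ohm}) are invariant under this change of units, in which $D=1$. In this section we choose $\lambda=\kappa^{1/3}\le1$, so that
\begin{align}
\|Q_j''\|_\infty\le b\lambda^{-2},\qquad \sum_{k\sim j}\|V_{jk}''\|_\infty\le\kappa\lambda^{-2}=\lambda. \label{sizes}
\end{align}

For $\sigma>0$ and $y\in\R^N$, define
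\begin{align*}
\Phi_\sigma(y)=\log\int_{\R^N}\e^{-H(\phi)}\,\frac{\e^{-|\phi-y|^2/2\sigma}}{(2\pi\sigma)^{N/2}}\,\d\phi,\qquad \Phi_0=-H,
\end{align*}
and let $\nu_{\sigma,y}$ be the probability measure proportional to the integrand. We follow four derivatives of $\Phi_\sigma$:
\begin{align*}
M_\sigma&=\nabla^2\Phi_\sigma, & F_\sigma&=\one\cdot\nabla\Phi_\sigma,\\
a_\sigma&=\nabla F_\sigma=M_\sigma\one, & B_\sigma&=\nabla^2F_\sigma=(\one\cdot\nabla)M_\sigma .
\end{align*}
The function $F_\sigma$ is the smoothed total pinning force. In a homogeneous network $F_\sigma$, $a_\sigma$, and $B_\sigma$ all vanish. Set
\begin{align*}
\alpha(\sigma)=\sup_y\max_j|a_{\sigma,j}(y)|,\qquad A(\tau)=\int_0^\tau\alpha(\sigma)\,\d\sigma .
\end{align*}

\begin{proposition}
\label{prop:main}
The constants in Theorem~{\rm \ref{thm:main}} can be chosen so that its hypotheses imply $2A(\infty)\le C_0(b+b^2)+C_1\lambda$.
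\end{proposition}

We first collect three standard facts. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the associated operator norm.

{\em Regularity.} The measure $\nu_{\sigma,y}$ is a bounded perturbation of a log-concave measure with curvature at least $1/\sigma$. For a fixed network, its centered moments of order $p$ are therefore $O(\sigma^{p/2})$, uniformly in $y$. Derivatives of $\Phi_\sigma$ are sums of joint cumulants of derivatives of $-H$ under $\nu_{\sigma,y}$, and $\nabla H$ is Lipschitz. Hence each derivative of $\Phi_\sigma$ of order two or more is bounded for $\sigma$ in a bounded interval, and
\begin{align}
M_\sigma=-\E_{\nu_{\sigma,y}}\nabla^2H+\Cov_{\nu_{\sigma,y}}(\nabla H)=-\E_{\nu_{\sigma,y}}\nabla^2H+O(\sigma) \label{initial}
\end{align}
uniformly in $y$. These bounds depend on the network. We use them only to justify limits and differentiations.

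{\em Backward diffusion.} Under $\PP_{\tau,y}$, let $Y_\tau=y$, and let $s\mapsto Y_{\tau-s}$ be the diffusion with drift $\nabla\Phi_{\tau-s}$ and standard Brownian noise. This is a Doob transform of Brownian motion. The density of $Y_\sigma$ at $x$ is proportional to
\begin{align}
\exp\Big(\Phi_\sigma(x)-\frac{|x-y|^2}{2(\tau-\sigma)}\Big), \label{kernel}
\end{align}
so $Y_0$ has law $\nu_{\tau,y}$. Put $\DD=\pd_\sigma-\frac12\tr\nabla^2-\nabla\Phi_\sigma\cdot\nabla$. For smooth $G_\sigma(y)$ with polynomially bounded derivatives, It\^o's formula gives
\begin{align}
G_\tau(y)=\E_{\tau,y}\Big[G_\sigma(Y_\sigma)+\int_\sigma^\tau(\DD G)_s(Y_s)\,\d s\Big]. \label{duhamel}
\end{align}
Differentiating $\pd_\sigma\Phi=\frac12\tr\nabla^2\Phi+\frac12|\nabla\Phi|^2$, we find
\begin{align}
\DD F=0,\qquad \DD M=M^2,\qquad \DD B=(a\cdot\nabla)M+MB+BM. \label{flows}
\end{align}
The Jacobian $\JJ_{\sigma,\tau}=\pd Y_\sigma/\pd y$ solves $-\pd_\sigma\JJ_{\sigma,\tau}=M_\sigma(Y_\sigma)\JJ_{\sigma,\tau}$ with $\JJ_{\tau,\tau}=I$.

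{\em Positivity.} We have $\pd_j\pd_kH\le0$ for $j\ne k$. By the FKG inequality~\cite{karlin80}, increasing functions are then nonnegatively correlated under $\nu_{\sigma,y}$. Thus the symmetric matrix
\begin{align}
P_\sigma=I+\sigma M_\sigma=\sigma^{-1}\Cov_{\nu_{\sigma,y}}(\phi) \label{Pdef}
\end{align}
has nonnegative entries. Its norm is at most its largest row sum, so
\begin{align}
\|P_\sigma\|\le1+\sigma\alpha(\sigma),\qquad M_\sigma\preceq\alpha(\sigma)I, \label{perron}
\end{align}
where $\preceq$ is the order on quadratic forms. Also, $M_\sigma$ has nonnegative off-diagonal entries and row sums in $[-\alpha(\sigma),\alpha(\sigma)]$. The comparison principle for cooperative linear systems gives
\begin{align}
\e^{-A(\tau)}\le(\JJ_{0,\tau}\one)_j\le\e^{A(\tau)},\qquad j=1,\dots,N. \label{speed}
\end{align}

\subsection{Spatial decay of correlations}

We next show that, as long as $A$ stays bounded, correlations at smoothing level $\ell^2$ have range of order $\ell$ in the graph. Fix $A_*\ge1$ and put
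\begin{align*}
c=\tfrac14\e^{-A_*},\qquad \gamma=c/8 .
\end{align*}
In this subsection and the next, $C$ denotes constants depending only on $m$ and $A_*$. For a function $\psi$ on the layers, $\e^\psi$ is the diagonal matrix with entries $\e^{\psi_j}$.

\begin{lemma}
\label{lem:cov}
Let $\ell\ge1$, $0\le\sigma_0<\sigma\le4\ell^2$, and $A(\sigma)\le A_*$. Suppose $|\psi_j-\psi_k|\le c/\ell$ whenever $j\sim k$. Let $G_1,G_2$ be smooth with polynomially bounded derivatives. Under $\PP_{\sigma,y}$, with all functions evaluated at $Y_{\sigma_0}$,
\begin{align}
|\Cov(G_1,G_2)|\le C\ell^2\big(\E|\e^{\psi}\nabla G_1|^2\big)^{1/2}\big(\E|\e^{-\psi}\nabla G_2|^2\big)^{1/2}. \label{cov}
\end{align}
\end{lemma}

\begin{proof}
The symmetric part of $M^\psi=\e^\psi M\e^{-\psi}$ is $M+\Gamma$, where
\begin{align*}
\Gamma_{jk}=M_{jk}\big(\cosh(\psi_j-\psi_k)-1\big).
\end{align*}
The matrix $\Gamma$ is symmetric with nonnegative entries, so its norm is its largest eigenvalue. Let $\omega(s)=\sup_y\|\Gamma_s(y)\|$. Eqs.~(\ref{sizes}) and (\ref{initial}) give $\limsup_{s\downarrow0}\omega(s)\le c^2/\ell^2$.

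By Eq.~(\ref{flows}), $\DD M^\psi=(M^\psi)^2$. If $\Omega$ is the antisymmetric part of $M^\psi$, then the symmetric part of $(M^\psi)^2$ is $(M+\Gamma)^2+\Omega^2$, and $\Omega^2\preceq0$. Therefore $\DD\Gamma\preceq M\Gamma+\Gamma M+\Gamma^2$, or equivalently
\begin{align*}
\DD(s^2\Gamma_s)\preceq s(P_s\Gamma_s+\Gamma_sP_s)+s^2\Gamma_s^2 .
\end{align*}
Eqs.~(\ref{duhamel}) and (\ref{perron}) imply, for $0<s_0<s\le\sigma$,
\begin{align*}
s^2\omega(s)\le s_0^2\omega(s_0)+\int_{s_0}^s\Big(\frac2r+2\alpha(r)+\omega(r)\Big)r^2\omega(r)\,\d r .
\end{align*}
Applying Gronwall's inequality and letting $s_0\downarrow0$, we obtain
\begin{align*}
\omega(s)\le c^2\ell^{-2}\e^{2A_*}\exp\Big(\int_0^s\omega\Big).
\end{align*}
Integrating this inequality gives $1-\exp(-\int_0^\sigma\omega)\le4c^2\e^{2A_*}=\frac14$, so $\int_0^\sigma\omega\le\log2$.

The symmetric parts of $M^\psi$ and $M^{-\psi}$ are both bounded above by $(\alpha+\omega)I$. The equation for the Jacobian then shows that $\|\e^{\pm\psi}\JJ_{\sigma_0,s}\e^{\mp\psi}\|\le2\e^{A_*}$ for $\sigma_0\le s\le\sigma$. By transposition the same bound holds for $\JJ_{\sigma_0,s}^T$.

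Finally, set $G_{i,s}(x)=\E_{s,x}G_i(Y_{\sigma_0})$. Then $\nabla G_{i,s}(x)=\E_{s,x}[\JJ_{\sigma_0,s}^T\nabla G_i(Y_{\sigma_0})]$, so
\begin{align*}
|\e^{\pm\psi}\nabla G_{i,s}(x)|\le2\e^{A_*}\,\E_{s,x}|\e^{\pm\psi}\nabla G_i(Y_{\sigma_0})| .
\end{align*}
The processes $G_{i,s}(Y_s)$ are martingales as $s$ decreases, and hence
\begin{align*}
\Cov(G_1,G_2)=\int_{\sigma_0}^\sigma\E\big[(\e^\psi\nabla G_{1,s})\cdot(\e^{-\psi}\nabla G_{2,s})(Y_s)\big]\,\d s .
\end{align*}
The Cauchy--Schwarz and Jensen inequalities give Eq.~(\ref{cov}).
\end{proof}

To measure locality, let $\chi_{i,\ell}$ be the coordinate projection onto $\ball(i,\ell)$. For a vector $w$ and a matrix $T$, define
\begin{align*}
|w|_\ell=\max_i|\chi_{i,\ell}w|,\qquad \tn{T}_\ell=\max_{i,k}\e^{\gamma d(i,k)/\ell}\|\chi_{i,\ell}T\chi_{k,\ell}\| .
\end{align*}
Choose a maximal set $\mathcal N_\ell$ of layers at mutual distances greater than $\ell$. We partition the layers into {\em cells} indexed by $n\in\mathcal N_\ell$, with the cell of $n$ contained in $\ball(n,\ell)$. A ball of radius $\ell/2$ contains at most one point of $\mathcal N_\ell$. By (G2), the number of such points in a ball of radius $R\ell$ is bounded by a polynomial in $R$. Thus, for all $i$ and $\ell\ge1$,
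\begin{align}
\sum_{n\in\mathcal N_\ell}\e^{-\gamma d(i,n)/\ell}\le C,\qquad |\one|_\ell\le\sqrt m\,\ell. \label{geometry}
\end{align}
The second bound is the only use of (G1).

\begin{lemma}
\label{lem:local}
Let $\ell\ge1$, $\ell^2\le\sigma\le4\ell^2$, and $A(\sigma)\le A_*$. For all $y$, $i$, $k$, and every vector $w$,
\begin{align}
\|\chi_{i,\ell}M_\sigma\chi_{k,\ell}\|\le C\ell^{-2}\e^{-2\gamma d(i,k)/\ell},\qquad \tn{(w\cdot\nabla)M_\sigma}_\ell\le C\ell^{-3}|w|_\ell. \label{local}
\end{align}
\end{lemma}

\begin{proof}
Let $f_1,f_2,f_3$ be unit vectors supported in the balls of radius $\ell$ about $i,k,n$, respectively. Under $\PP_{\sigma,y}$, put $Z_p=f_p\cdot(Y_0-\E Y_0)$. Lemma~\ref{lem:cov} with $\psi=0$ gives $\E Z_p^2\le C\ell^2$. With $\psi=c\,d(i,\cdot)/\ell$ it gives
\begin{align*}
|\E Z_1Z_2|&\le C\ell^2\e^{-cd(i,k)/\ell},\\
|\E Z_1Z_2Z_3|=|\Cov(Z_1,Z_2Z_3)|&\le C\ell^3\e^{-c\min\{d(i,k),d(i,n)\}/\ell},
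\end{align*}
where we used $\nabla(Z_2Z_3)=Z_3f_2+Z_2f_3$. The first line and Eq.~(\ref{Pdef}) prove the first claim, since the identity matrix contributes only when $d(i,k)\le2\ell$.

In the second line, any of the three points may play the role of $i$. Choose the one opposite the shortest side of the triangle. The minimum is then the middle side length, which is at least a quarter of the perimeter. Since $\nabla^3\Phi_\sigma[f_1,f_2,f_3]=\sigma^{-3}\E Z_1Z_2Z_3$, it follows that
\begin{align*}
|\nabla^3\Phi_\sigma[f_1,f_2,f_3]|\le C\ell^{-3}\e^{-2\gamma(d(i,k)+d(k,n)+d(n,i))/\ell}.
\end{align*}
Split $w$ over the cells and sum with Eq.~(\ref{geometry}) to obtain the second claim.
\end{proof}

\subsection{Decay of the pinning force across scales}

Put $\beta_\ell(\sigma)=\sup_y\tn{B_\sigma(y)}_\ell$. Periodicity bounds $a$ by its derivative $B$, at the cost of a factor $\lambda|\one|_\ell$. Smoothing bounds $B$ at the next scale by $a$, and gains a factor $1/\ell$. In two dimensions the product of these factors is of order $\lambda$ at every scale.

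\begin{lemma}
\label{lem:contract}
Let $\ell\ge1$, $\tau=\ell^2$, $\tau\le\sigma\le4\tau$, and $A(\sigma)\le A_*$. Then
\begin{align}
\alpha(\sigma)\le C\lambda\ell\,\beta_\ell(\tau). \label{alphabd}
\end{align}
If $A(4\tau)\le A_*$, then also
\begin{align}
\beta_{2\ell}(4\tau)\le C\sqrt\lambda\,\beta_\ell(\tau). \label{contract}
\end{align}
\end{lemma}

\begin{proof}
{\em Periodicity.} The function $x\mapsto a_s(y+x\one)$ is the derivative of the $\lambda$-periodic function $\nabla\Phi_s(y+x\one)$. It therefore has mean zero over a period, and its own derivative is $B_s\one$. Splitting $\one$ over the cells and using Eq.~(\ref{geometry}), we get, for every $s$,
\begin{align}
\alpha(s)\le\sup_y|a_s|_\ell\le\lambda\sup_y|B_s\one|_\ell\le C\lambda\ell\,\beta_\ell(s). \label{period}
\end{align}

{\em Growth within one scale.} Let $\tau\le s\le\sigma$. Insert the partition into cells between the two factors of $M_sB_s$. By Lemma~\ref{lem:local} and the triangle inequality,
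\begin{align*}
\|\chi_{i,\ell}M_sB_s\chi_{k,\ell}\|&\le C\ell^{-2}\beta_\ell(s)\sum_{n\in\mathcal N_\ell}\e^{-2\gamma d(i,n)/\ell-\gamma d(n,k)/\ell}\\
&\le C\ell^{-2}\beta_\ell(s)\,\e^{-\gamma d(i,k)/\ell}.
\end{align*}
The same holds for the transpose $B_sM_s$. Lemma~\ref{lem:local} and Eq.~(\ref{period}) also give $\tn{(a_s\cdot\nabla)M_s}_\ell\le C\ell^{-2}\beta_\ell(s)$. Thus $\tn{(\DD B)_s}_\ell\le C\tau^{-1}\beta_\ell(s)$ by Eq.~(\ref{flows}). Eq.~(\ref{duhamel}) and Gronwall's inequality yield
\begin{align}
\beta_\ell(\sigma)\le C\beta_\ell(\tau). \label{growth}
\end{align}
Together with Eq.~(\ref{period}), this proves Eq.~(\ref{alphabd}).

Now take $\sigma=4\tau$. Each ball of radius $2\ell$ is covered by at most $m$ balls of radius $\ell$ whose centers lie within $3\ell$ of its center. Hence Eq.~(\ref{growth}) gives
\begin{align}
\|\chi_{i,2\ell}B_{4\tau}\chi_{k,2\ell}\|\le C\beta_\ell(\tau)\,\e^{-\gamma d(i,k)/\ell}. \label{far}
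\end{align}
This is twice the decay rate required in the definition of $\beta_{2\ell}$.

{\em Gain from smoothing.} Since $\DD F=0$, we have $F_{4\tau}(y)=\E_{4\tau,y}F_\tau(Y_\tau)$. By Eq.~(\ref{kernel}), the laws of $Y_\tau$ form an exponential family with natural parameter $y/(3\tau)$. Let $f_1,f_2$ be unit vectors supported in $\ball(i,2\ell)$ and $\ball(k,2\ell)$, and put $Z_p=f_p\cdot(Y_\tau-\E Y_\tau)$. Differentiating twice in $y$,
\begin{align*}
f_1\cdot B_{4\tau}f_2=(3\tau)^{-2}\Cov\big(F_\tau(Y_\tau),Z_1Z_2\big).
\end{align*}
Apply Lemma~\ref{lem:cov} with $\psi=-(c/\ell)\min\{d(i,\cdot),d(k,\cdot)\}$. Summing over cells gives $|\e^\psi\nabla F_\tau|\le C|a_\tau|_\ell$. We also have $\E|\e^{-\psi}\nabla(Z_1Z_2)|^2\le C\,\E(Z_1^2+Z_2^2)\le C\ell^2$, by the same lemma with zero weight. Consequently, using Eq.~(\ref{period}),
\begin{align}
\|\chi_{i,2\ell}B_{4\tau}\chi_{k,2\ell}\|\le C\ell^{-4}\cdot\ell^2\cdot\ell\cdot\sup_y|a_\tau|_\ell\le C\lambda\,\beta_\ell(\tau). \label{near}
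\end{align}
The geometric mean of Eqs.~(\ref{far}) and (\ref{near}) is Eq.~(\ref{contract}).
\end{proof}

{\em Proof of Proposition~{\rm \ref{prop:main}}.} For $\sigma\le1$ the coupling is a small perturbation. We show in Appendix~\ref{app:short} that
\begin{align}
A(1)\le\tfrac12C_0(b+b^2)+8\e^{2b}\lambda\qquad\text{whenever }\e^b\lambda\le\tfrac12, \label{short}
\end{align}
with an absolute constant $C_0$. Choose $A_*=\frac12C_0(b_*+b_*^2)+2$, which fixes the constants in the preceding lemmas. Take $\lambda$ so small that $A(1)\le A_*-1$ and the factor $C\sqrt\lambda$ in Eq.~(\ref{contract}) is at most $1/16$.

Suppose $T\ge1$ and $A(T)\le A_*$. Lemma~\ref{lem:local} with $w=\one$ gives $\beta_1(1)\le C$. By Eq.~(\ref{contract}), $\beta_{2^n}(4^n)\le C16^{-n}$ whenever $4^n\le T$. Eq.~(\ref{alphabd}) then gives $\alpha(\sigma)\le C\lambda8^{-n}$ for $4^n\le\sigma\le\min(4^{n+1},T)$. Therefore
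\begin{align}
A(T)\le A(1)+C\lambda\sum_{n\ge0}2^{-n}. \label{closure}
\end{align}
For small $\lambda$, depending only on $m$ and $b_*$, the right side is less than $A_*$. Since $A$ is continuous, it never reaches $A_*$. Thus Eq.~(\ref{closure}) holds for every $T$, and Eq.~(\ref{short}) completes the proof.\qquad\endproof

\subsection{Response to velocity input}
\label{sec:response}

Proposition~\ref{prop:main} says that $\e^{A(\infty)}\le\Lambda^{1/2}$. We now construct the flow described at the start of the section.

\begin{lemma}
\label{lem:current}
There is a measurable vector field $u:\mathcal C\to[\Lambda^{-1/2},\Lambda^{1/2}]^N$ such that $\int u\cdot\nabla G\,\d\pi=0$ for every bounded $C^1$ function $G$ on $\mathcal C$ with bounded gradient.
\end{lemma}

\begin{proof}
Let $\pi_\tau$ be the probability measure on $\mathcal C$ with density proportional to $\e^{\Phi_\tau}$. Draw $y$ from $\pi_\tau$ and run the backward diffusion. Then $Y_0$, viewed in $\mathcal C$, has law $\pi$, and $y-Y_0$ is a centered Gaussian vector with covariance $\tau I$. Since $F_\tau(y)=\tau^{-1}\E_{\tau,y}[\one\cdot(Y_0-y)]$, Jensen's inequality gives $\int F_\tau^2\,\d\pi_\tau\le N/\tau$.

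Let $u_\tau$ be the conditional expectation of $\JJ_{0,\tau}\one$ given $Y_0\in\mathcal C$. By Eq.~(\ref{speed}), it takes values in $[\Lambda^{-1/2},\Lambda^{1/2}]^N$. Put $G_\tau(y)=\E_{\tau,y}G(Y_0)$. The chain rule and integration by parts around the circles parallel to $\one$ give
\begin{align*}
\int u_\tau\cdot\nabla G\,\d\pi=\int\one\cdot\nabla G_\tau\,\d\pi_\tau=-\int G_\tau F_\tau\,\d\pi_\tau .
\end{align*}
The last integral has modulus at most $\|G\|_\infty\sqrt{N/\tau}$. Any weak-$*$ limit point of $u_\tau$ in $L^\infty(\pi)$ as $\tau\to\infty$ has the required properties.
\end{proof}

We need one identity for the driven dynamics, which holds on any graph and for any $\lambda$. Let $\bar\phi=N^{-1}\sum_j\phi_j$. Let $\Psi$ be such that $\Psi-\bar\phi$ is a smooth function on $\mathcal C$, bounded together with its derivatives. Fix $t,\theta>0$, and for $0\le s\le t$ define
\begin{align*}
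g(s,x)=\E\big[\e^{\theta(\Psi(\phi(t))-\Psi(x))}\,\big|\,\phi(s)=x\big].
\end{align*}
The coupling terms cancel in $\bar\phi$, so $\bar\phi$ is a Brownian motion plus the time integral of a bounded smooth function of $\phi$. The drift in Eq.~(\ref{scaled}) has bounded derivatives. Hence $g$ is a function on $\mathcal C$, bounded together with its spatial derivatives. The function $\e^{\theta\Psi}g$ solves the backward Kolmogorov equation. Multiplying that equation by $\e^{-\theta\Psi}g$ and integrating by parts against $\pi$, we find
\begin{align}
-\frac12\frac{\d}{\d s}\int g^2\d\pi=-\int|\nabla g|^2\d\pi+\theta^2\int g^2|\nabla\Psi|^2\d\pi+v(s)\int\one\cdot\Theta\,\d\pi, \label{energy}
\end{align}
where
\begin{align*}
\Theta=g\,\e^{-\theta\Psi}\nabla(\e^{\theta\Psi}g)=\tfrac12\nabla(g^2)+\theta g^2\nabla\Psi .
\end{align*}

{\em Proof of Theorem~{\rm \ref{thm:main}}.} Take $\Psi=\bar\phi$, so that $|\nabla\Psi|^2=1/N$. The off-diagonal entries of $-\nabla^2H$ are nonnegative, so solutions of Eq.~(\ref{scaled}) with the same noise preserve the componentwise order. Thus $\e^{\theta\Psi}g$ is increasing in each coordinate, and every component of $\Theta$ is nonnegative. Lemma~\ref{lem:current} gives
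\begin{align*}
\int\one\cdot\Theta\,\d\pi\le\Lambda^{1/2}\int u\cdot\Theta\,\d\pi=\Lambda^{1/2}\theta\int g^2\,\frac{u\cdot\one}{N}\,\d\pi\le\Lambda\theta\int g^2\d\pi .
\end{align*}
In the same way, $\int\one\cdot\Theta\,\d\pi\ge\Lambda^{-1}\theta\int g^2\d\pi$. Eq.~(\ref{energy}) now implies
\begin{align*}
-\frac{\d}{\d s}\log\|g(s)\|_{L^2(\pi)}\le\frac{\theta^2}{N}+\theta\big(\Lambda v_+(s)-\Lambda^{-1}v_-(s)\big).
\end{align*}
Since $g(t)\equiv1$, we conclude that
\begin{align*}
\E\,\e^{\theta X_t}=\int g(0)\,\d\pi\le\|g(0)\|_{L^2(\pi)}\le\exp\Big(\theta I_t^++\frac{\theta^2t}{N}\Big).
\end{align*}
Markov's inequality with $\theta=Nr/(2t)$ gives the upper tail in Eq.~(\ref{tails}). The reflection $(\phi,v)\mapsto(-\phi,-v)$ preserves the hypotheses and gives the lower tail.

For constant $v$, the Borel--Cantelli lemma gives Eq.~(\ref{ohm}) along integer times. It extends to all times because $X_t$ is a Brownian motion with bounded drift. Finally, any initial condition lies between two translates of the equilibrium one by integer multiples of $\lambda\one$. The dynamics preserves this order, so Eq.~(\ref{ohm}) holds from every initial condition.\qquad\endproof

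\section{Collective pinning in transient architectures}
\label{sec:pin}

On a transient graph, large groups of layers fluctuate only a bounded amount about their mean, so their pinning forces add coherently. We prove Theorem~\ref{thm:pin} by showing that these local means are trapped. Use the scaling of Eq.~(\ref{scaled}) with $\lambda=2\pi$. It leaves $\gain$ unchanged and multiplies $\LL$ by a fixed constant, which does not affect Eq.~(\ref{transient}). We may thus assume
\begin{align*}
H=\tfrac12\phi\cdot\LL\phi-z\sum_k\cos\phi_k,\qquad z=\frac{q_0L}{2\pi D}>0 .
\end{align*}
For $\tau\ge1$, the matrix $\Pi=(I+\tau\LL)^{-1}$ is symmetric and stochastic. Define the local means $\xi=\Pi\phi$.

\subsection{An upper bound on the gain}

We combine a trial function, as in the variational approach to mobility~\cite{spohn93}, with an entropy bound on the response, as in~\cite{dechant20}.

\begin{lemma}
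\label{lem:gain}
For every $\tau\ge1$, we have $0\le\gain\le2\big(N^{-1}\sum_j(1-\E_\pi\cos\xi_j)\big)^{1/2}$.
\end{lemma}

\begin{proof}
Reversibility gives $\E X_t=0$ when $v=0$, so $\gain\ge0$ by order preservation. Take $\Psi=N^{-1}\sum_j(\xi_j-\sin\xi_j)$. Then $\Psi-\bar\phi$ is bounded, and $\|\Pi\|\le1$ implies
\begin{align*}
0<\mu:=N\int|\nabla\Psi|^2\d\pi\le\frac1N\sum_j\E_\pi(1-\cos\xi_j)^2\le\frac2N\sum_j(1-\E_\pi\cos\xi_j).
\end{align*}
Splitting $g$ into its mean and its fluctuation gives
\begin{align*}
\int g^2|\nabla\Psi|^2\d\pi\le\frac{2\mu}N\int g^2\d\pi+2\|\nabla\Psi\|_\infty^2\Var_\pi(g).
\end{align*}
The measure $\pi$ is a bounded perturbation of the product of a Gaussian and the uniform measure on a circle. It therefore satisfies a Poincar\'e inequality, with a constant depending on the network. For small $\theta$, the variance term is absorbed by $-\int|\nabla g|^2\d\pi$ in Eq.~(\ref{energy}). Writing $\Psi_t=\Psi(\phi(t))$, we obtain for $v=0$ and all $t$
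\begin{align*}
\E_{v=0}\,\e^{\theta(\Psi_t-\Psi_0)}\le\e^{2\theta^2\mu t/N}.
\end{align*}
By Girsanov's theorem, the path law with constant input $v$ has relative entropy $Nv^2t/4$ with respect to the undriven law. The entropy inequality gives
\begin{align*}
\theta\,\E_v[\Psi_t-\Psi_0]\le\frac{Nv^2t}4+\frac{2\theta^2\mu t}N .
\end{align*}
For small $v$ we may take $\theta=Nv/\sqrt{8\mu}$. Dividing by $\theta vt$ and letting $t\to\infty$ yields $\gain\le\sqrt{2\mu}$.
\end{proof}

\subsection{Trapping of the local means}

When $z=0$, a sample of $\pi$ is $\phi=\zeta+s\one$. Here $\zeta$ is centered Gaussian with covariance the pseudoinverse $\LL^+$, and $s$ is independent and uniform modulo $2\pi$. For amplitudes $z_k\ge0$, let $\langle\cdot\rangle$ denote expectation under this law reweighted by $\exp(\sum_kz_k\cos\phi_k)$. The next lemma is a form of Ginibre's inequality~\cite{ginibre70,frohlich78}; we include its short proof.

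\begin{lemma}
\label{lem:ginibre}
If $\sum_iw_i=1$, then $\langle\cos(w\cdot\phi)\rangle$ is nondecreasing in each $z_k\ge0$.
\end{lemma}

\begin{proof}
The derivative in $z_k$ is the covariance of $\cos(w\cdot\phi)$ and $\cos\phi_k$. Two independent samples of the unweighted law on $\mathcal C$ can be written as $x+x'$ and $x-x'$, where $x,x'$ are independent copies of $\zeta/\sqrt2+s\one$. By the sum and difference formulas for cosines, the covariance is a positive multiple of
\begin{align*}
\E\Big[\sin(w\cdot x)\sin x_k\,\sin(w\cdot x')\sin x_k'\,\exp\Big(2\sum_iz_i\cos x_i\cos x_i'\Big)\Big].
\end{align*}
Expanding the exponential expresses this as a sum of squares with nonnegative coefficients.
\end{proof}

{\em Proof of Theorem~{\rm \ref{thm:pin}}.} We first choose the averaging scale. By Eq.~(\ref{transient}), there are $R<\infty$ and $T_n\to\infty$ with $R_n(T_n)\le R$ for large $n$. We have $R_n(\tau)=\tau N^{-1}\tr\Pi$ and $\tau R_n'(\tau)=\tau N^{-1}\tr\Pi^2$. Integrating the second identity against $\d\tau/\tau$, we find $\tau=\tau_n\in[1,T_n]$ such that
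\begin{align}
\frac\tau N\tr\Pi\le R,\qquad \delta:=\frac\tau N\tr\Pi^2\le\frac R{\log T_n}\to0. \label{scale}
\end{align}

Next consider the local order parameters and their deterministic approximations,
\begin{align*}
S_j=\sum_k\Pi_{jk}\e^{i(\phi_k-\xi_j)},\qquad \bar S_j=\sum_k\Pi_{jk}\e^{-\tau\Pi_{kk}/2},
\end{align*}
under the unweighted law. The variable $S_j$ depends only on $\phi$ modulo constants. Modulo constants, $\phi$ has the law of $\zeta'+\zeta''$, where $\zeta'$ and $\zeta''$ are independent centered Gaussians with covariances $\tau\Pi$ and $\LL^+\Pi$. Therefore
\begin{align*}
|S_j-\bar S_j|\le\Big|\sum_k\Pi_{jk}\e^{i\zeta_k'}-\bar S_j\Big|+|(\Pi\zeta')_j|+\sum_k\Pi_{jk}|\zeta_k''-(\Pi\zeta'')_j| .
\end{align*}
The covariance of $\e^{i\zeta_k'}$ and $\e^{-i\zeta_l'}$ equals $\e^{-\tau(\Pi_{kk}+\Pi_{ll})/2}(\e^{\tau\Pi_{kl}}-1)$, which lies in $[0,\tau\Pi_{kl}]$. Hence each of the first two terms has second moment at most $\tau(\Pi^3)_{jj}$. The third has second moment at most $\sum_k\Pi_{jk}\E(\zeta_k''-\zeta_j'')^2$. The sum of this last expression over $j$ is $2\tr\big((I-\Pi)\LL^+\Pi\big)\le2\tau\tr\Pi^2$. Thus
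\begin{align}
\frac1N\sum_j\E|S_j-\bar S_j|\le4\sqrt\delta\to0. \label{lln}
\end{align}

Fix $z_*>0$ and $\rho>0$. Call the layer $j$ good if $\bar S_j\ge\e^{-\rho/2}$ and $z_*\Pi_{jk}\le z$ for all $k$. Jensen's inequality gives $\bar S_j\ge\exp(-\frac\tau2\sum_k\Pi_{jk}\Pi_{kk})$, and we also have $\Pi_{jk}^2\le(\Pi^2)_{jj}$. By Eq.~(\ref{scale}) and Markov's inequality, the fraction of layers that are not good is at most $R/\rho+z_*^2\delta/z^2$.

For a good layer $j$, Lemma~\ref{lem:ginibre} shows that lowering the amplitudes from $z$ to $z_k=z_*\Pi_{jk}$ cannot increase the mean of $\cos\xi_j$. The weight then becomes $\exp\big(z_*\operatorname{Re}(\e^{i\xi_j}S_j)\big)$, where $|S_j|\le1$. Under the unweighted law, $\xi_j$ is uniform modulo $2\pi$ and independent of $S_j$. The normalizing constant is therefore at least one. Replacing $S_j$ by $\bar S_j$ changes the weight by at most $z_*\e^{z_*}|S_j-\bar S_j|$, so
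\begin{align*}
\E_\pi\cos\xi_j\ge\frac{I_1(z_*\bar S_j)}{I_0(z_*\bar S_j)}-2z_*\e^{z_*}\E|S_j-\bar S_j| .
\end{align*}
The ratio $I_1/I_0$ of modified Bessel functions increases to one. Averaging over $j$ and using Eq.~(\ref{lln}), we obtain
\begin{align*}
\limsup_{n\to\infty}\frac1N\sum_j(1-\E_\pi\cos\xi_j)\le\frac{2R}\rho+1-\frac{I_1(z_*\e^{-\rho/2})}{I_0(z_*\e^{-\rho/2})}.
\end{align*}
Let $z_*\to\infty$ and then $\rho\to\infty$. Lemma~\ref{lem:gain} gives $\gain\to0$.\qquad\endproof

\section{Networks of equivalent layers}
\label{sec:class}

To show that the preceding two cases are exhaustive for vertex-transitive graphs, we use three known facts. Let $\mathcal V(r)$ be the size of a ball of radius $r$ in a connected, locally finite, vertex-transitive graph.
\begin{itemize}
\item[(i)] If the graph is infinite and recurrent, then $\mathcal V(r)=O(r^2)$~\cite[Theorem 5.13]{woess00}.
\item[(ii)] There is an absolute constant $C_2$ such that, if $\mathcal V(n)\le n^3/C_2$ for some integer $n\ge C_2$, then $\mathcal V(r)\le C_2(r/n)^2\mathcal V(n)$ for all $r\ge n$~\cite[Corollary 1.5]{tessera21}.
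\item[(iii)] There is an absolute constant $C_3$ such that, if $\mathcal V(n)\le n^3$ for some integer $n\ge C_3$, then $\mathcal V(2kn)\le C_3\mathcal V(kn)$ for all integers $k\ge1$. Indeed, by~\cite[Corollary 1.4]{tessera21}, $\mathcal V(kn)/\mathcal V(n)$ is comparable to a continuous piecewise monomial function of $k$ with bounded degrees.
\end{itemize}

{\em Proof of Theorem~{\rm \ref{thm:class}}.} (a)$\Rightarrow$(d). Suppose graphs in $\mathcal F$ converge locally to a transient graph. By transitivity, $R_n(\tau)=\int_0^\infty\e^{-t/\tau}p_n(t)\,\d t$, where $p_n(t)$ is the return probability of the continuous time walk. Degrees are bounded, so $p_n(t)$ converges to the return probability on the limit graph. Thus $\lim_nR_n(\tau)$ is at most the finite Green function of the limit. Eq.~(\ref{transient}) holds, and Theorem~\ref{thm:pin} contradicts (a).

(d)$\Rightarrow$(c). Otherwise there is a sequence in $\mathcal F$ with $\sup_{r\ge1}\mathcal V(r)/r^2\to\infty$. Its sizes diverge, so a subsequence converges locally to an infinite vertex-transitive graph. This limit is recurrent by (d). By (i), it satisfies $\mathcal V(n)\le n^3/C_2$ for some fixed $n\ge C_2$. All late members of the subsequence satisfy the same inequality. Then (ii) gives them a common quadratic bound, which is a contradiction.

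(c)$\Rightarrow$(b). Fact (iii) applies to every graph in $\mathcal F$ with the same $n$. Together with the degree bound, it gives $\mathcal V(2r)\le C\mathcal V(r)$ for all $r>0$, uniformly in $\mathcal F$. A maximal subset of $\ball(j,2r)$ with mutual distances greater than $r$ has at most $\mathcal V(5r/2)/\mathcal V(r/2)\le C^3$ points. The balls of radius $r$ about these points cover $\ball(j,2r)$. Thus (G2) holds with a common constant, and Corollary~\ref{cor:acc} applies.

(b)$\Rightarrow$(a). Integrating Eq.~(\ref{accurate}) over $r$ with $\eta=\frac12$ gives $\E X_t\ge vt/2-O(\sqrt t)$ for constant $v>0$. Hence $\gain\ge\frac12$.\qquad\endproof

\section{Discussion}
\label{sec:discuss}

In the effective equations with reciprocal monotone coupling, redundancy and noise-assisted integration can coexist in arbitrarily large networks. On a chain or a sheet, the layers fluctuate enough relative to one another to erase the heterogeneity at every scale, while their average retains the precision of $N$ independent estimates. On a transient graph, identical sinusoidal heterogeneities survive the averaging and pin the network collectively. For equivalent layers with bounded degree, linear coupling, and this heterogeneity, recurrence of the random walk is exactly the dividing line. The conflict between the two mechanisms in~\cite{poll17} is therefore decided by the architecture.

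The results have several limitations. We have not justified the reduction of the neural field uniformly in $N$, and monotone coupling excludes slips of one bump around the ring relative to another. Reciprocity supplies the equilibrium measure, so the directed loops and feedforward stars of~\cite{poll17} require a different argument. The noise threshold in Theorem~\ref{thm:main} is not expected to be sharp, and we do not treat sheets near or below their roughening temperature. Theorem~\ref{thm:pin} takes $v\to0$ before $N\to\infty$. It rules out a gain that is uniform in both size and speed, but it does not say that a fixed nonzero input fails to move a large network. Finally, there are irregular graphs to which neither theorem applies, and it would be interesting to find the criterion that covers them.

\appendix
\section{Pinning at short scales}
\label{app:short}

We prove Eq.~(\ref{short}). Note that Eq.~(\ref{sizes}) implies $\max Q_j-\min Q_j\le b$.

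{\em An isolated layer.} Let $\Phi^j_\sigma$ be the logarithm of the convolution of $\e^{-Q_j}$ with the Gaussian density of variance $\sigma$ on $\R$. We claim that, with an absolute constant $C_0$,
\begin{align}
\|(\Phi_\sigma^j)''\|_\infty\le\tfrac12C_0(b+b^2)\lambda^{-2}\e^{-\sigma/\lambda^2}. \label{single}
\end{align}
By scaling, it suffices to take $\lambda=1$. For $\sigma\le1$, the first identity in Eq.~(\ref{initial}) bounds the left side by $b+b^2$, since $|Q_j'|$ and $|Q_j''|$ are at most $b$. For $\sigma\ge1$, divide $\e^{-Q_j}$ by its mean. Its Fourier coefficients $c_n$, $n\ne0$, then satisfy $|c_n|\le\min(1,\e^b-1)\le\min(1,2b)$. The convolution is
\begin{align*}
1+\sum_{n\ne0}c_n\e^{-2\pi^2n^2\sigma}\e^{2\pi inx}.
\end{align*}
It is at least $\frac12$, and its first two derivatives are $O(\min(1,b)\e^{-\sigma})$. This proves Eq.~(\ref{single}).

{\em Conditioning on the other layers.} Fix $\sigma\le1$ and $y$, and work under $\nu_{\sigma,y}$. Given all coordinates except $\phi_j$, the density of $\phi_j$ is proportional to $\e^{-Q_j(x)-\mathcal U(x)}$, where $1/\sigma\le\mathcal U''\le1/\sigma+\lambda$. Let $x_0$ minimize $\mathcal U$. Then
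\begin{align*}
\mathcal U(x)=\mathcal U(x_0)+\frac{(x-x_0)^2}{2\sigma}+\mathcal R(x),\qquad 0\le\mathcal R(x)\le\frac\lambda2(x-x_0)^2,
\end{align*}
with $\mathcal R$ convex. Replace $\mathcal R$ by $t\mathcal R$, where $0\le t\le1$. Without the factor $\e^{-Q_j}$, integration by parts bounds the second and fourth moments about $x_0$ by $\sigma$ and $3\sigma^2$. Restoring that factor multiplies these bounds by at most $\e^b$. The $t$-derivative of the variance is $-\Cov\big((x-\E x)^2,\mathcal R\big)$, whose modulus is at most $6\e^b\lambda\sigma^2$ by the Cauchy--Schwarz inequality. At $t=0$ the variance is $\sigma+\sigma^2(\Phi_\sigma^j)''(x_0)$. Thus the conditional variance $\Sigma_j$ of $\phi_j$ satisfies
\begin{align}
\Sigma_j\le\e^b\sigma,\qquad |\Sigma_j-\sigma|\le\sigma^2\big(\|(\Phi_\sigma^j)''\|_\infty+6\e^b\lambda\big). \label{condvar}
\end{align}

{\em Summing the covariances.} Let $\hat\phi_j$ be the conditional mean of $\phi_j$, and put $r_j=(P_\sigma\one)_j=1+\sigma a_{\sigma,j}$. By Eq.~(\ref{Pdef}) and the law of total covariance,
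\begin{align}
\sigma r_j=\Cov(\phi_j,\one\cdot\phi)=\E\Sigma_j+\Cov(\hat\phi_j,\one\cdot\phi). \label{total}
\end{align}
The function $\hat\phi_j$ depends only on the neighbors of $j$. For $k\sim j$, its derivative $\pd_k\hat\phi_j$ is the conditional covariance of $\phi_j$ and $V_{jk}'(\phi_j-\phi_k)$. This lies between $0$ and $\e^b\sigma\|V_{jk}''\|_\infty$. Hence both $\hat\phi_j$ and $\e^b\sigma\sum_{k\sim j}\|V_{jk}''\|_\infty\phi_k-\hat\phi_j$ are increasing functions. The FKG inequality gives
\begin{align}
0\le\Cov(\hat\phi_j,\one\cdot\phi)\le\e^b\lambda\sigma^2\max_kr_k. \label{neighbors}
\end{align}
Since $\e^b\lambda\le\frac12$, Eqs.~(\ref{condvar})--(\ref{neighbors}) first give $\max_kr_k\le2\e^b$. Substituting this bound back, we obtain
\begin{align*}
|a_{\sigma,j}|=\frac{|r_j-1|}\sigma\le\|(\Phi_\sigma^j)''\|_\infty+8\e^{2b}\lambda .
\end{align*}
The bound in Eq.~(\ref{single}) does not depend on $j$. Integrating over $0<\sigma\le1$ proves Eq.~(\ref{short}).

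\end{document}
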